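# Instance-optimal testing for convex symmetric properties of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations a single test of a property of discrete distributions needs in order to reject every alternative that a specialized test, knowing that alternative up to relabeling, rejects with $n$ observations. Blanc, Canonne and Waingarten showed that $n\,\mathrm{polylog}(n)$ observations suffice for uniformity. They asked whether the same holds for high entropy, and possibly for all convex symmetric properties. We answer both questions. For high entropy, $n\,\mathrm{polylog}(n)$ observations suffice, for every threshold and alphabet size. For general convex symmetric properties they do not: the worst-case sample size is $n^{59/56}$, up to logarithmic factors.

**Keywords:** Distribution testing, Entropy, Instance optimality, Majorization, Moment matching.

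## 1 Introduction

Deciding from a sample whether a distribution has a given property is a basic task in statistics and machine learning. On large alphabets it is usually studied in the minimax framework, where one fixes a separation from the property and considers the hardest alternative. Sharp rates are known for uniformity testing (Paninski, 2008) and for entropy estimation (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). More recently, Canonne et al. (2026) study the comparison of two entropies. However, a minimax test may use far more observations than the alternative at hand requires.

Competitive analysis addresses this issue by comparing a test with an oracle that knows the alternative up to the names of the symbols. Acharya et al. (2011, 2012) introduce this benchmark for closeness testing and classification. They show that matching an oracle with $n$ observations takes between $n^{7/6}$ and $n^{3/2}$ observations, up to logarithms. In contrast, Blanc et al. (2025) prove that the loss for uniformity testing is only polylogarithmic.

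Blanc et al. (2025, Section 1.3) raise two questions about the reach of their result. First, does the property of having high entropy admit an instance-optimal tester? Second, does every convex symmetric property admit a nearly instance-optimal one? The lower bound of Acharya et al. (2012) decides neither. It is built on a non-uniform reference distribution, which alone is not a symmetric property, and whose relabelings do not form a convex one.

In this work, we show that the first answer is yes (Theorem 4.1) and the second is no. We also determine the worst-case loss over convex symmetric properties, which is a factor $n^{3/56}$ up to logarithms (Theorem 5.1). All results concern sample size, and we make no claim about running time.

Several ingredients come from earlier work. Our testers use local moment matching (Han et al., 2018), and rare symbols are treated by Poisson approximation as in Valiant (2011). Han and Niles-Weed (2024) use permanents to compare a randomly permuted product law with an i.i.d. law. We need to compare two permuted laws, and we do so through a zero-freeness theorem of Barvinok (2017). The lower bound uses moment-matching priors for one-sided constraints, as in Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

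Section 2 defines the problem and the tester. Section 3 bounds the distance between unlabeled samples in terms of local moments. Section 4 treats high entropy, and Section 5 treats general convex symmetric properties. Section 6 concludes.

## 2 Instance-optimal Testing

Let $\Delta_k$ be the set of distributions on $\{1,\dots,k\}$. A property is a set $\mathcal P\subseteq\Delta_k$. We work under two assumptions.

- $(H_S)$ $\mathcal P$ is invariant under relabeling of the symbols.
- $(H_C)$ $\mathcal P$ is convex.

**Definition 2.1.** Let $\mathrm{opt}_{\mathcal P}(p)$ be the least sample size with which some test accepts every $r\in\mathcal P$ and rejects every relabeling of $p$. A test is *$n$-competitive* if it accepts every $r\in\mathcal P$ and rejects every $p$ with $\mathrm{opt}_{\mathcal P}(p)\le n$. Each decision must be correct with probability at least $9/10$. The least sample size of an $n$-competitive test is denoted by $N_{\mathcal P}(n)$.

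Throughout, $n$ exceeds an absolute constant and $\ell=\lceil 3\ln n\rceil$. The constants $c,C>0$ are absolute and may change between lines. Terms $o(1)$ vanish as $n\to\infty$, uniformly in everything else. For a vector $\lambda$ we write $\lambda(S)=\sum_{i\in S}\lambda_i$.

### 2.1 Poisson sampling

Let $\mathrm{Poi}(\lambda)$ be the law of independent Poisson counts with means $\lambda_i$. Let $\mathrm{Prof}(\lambda)$ be the law of their multiset, called the profile. A profile can be turned into a randomly relabeled and randomly ordered sample. Hence, under $(H_S)$,
$$\mathrm{opt}_{\mathcal P}(p)\le n\quad\Longrightarrow\quad \mathrm{TV}\big(\mathrm{Prof}(2np),\mathrm{Prof}(2nr)\big)\ge 3/4\quad\text{for all } r\in\mathcal P.\tag{1}$$
We use the standard Hellinger bound
$$\mathrm{TV}\big(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda')\big)^2\le H^2(\lambda,\lambda'):=\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2.\tag{2}$$
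Moreover, for a Poisson variable $Y$ with mean $\mu$,
$$\Pr\big(|\sqrt Y-\sqrt\mu|>\sqrt\ell\big)\le 2\min(1,\mu)\,e^{-\ell}.\tag{3}$$
This is Chernoff's bound when $\mu\ge1$, and follows from $\Pr(Y\ge\ell)\le\mu^\ell/\ell!$ otherwise.

**Lemma 2.1.** *Let $X$ be Poisson with mean $L\mu$, and let $f$ be a polynomial of degree at most $\ell$. Suppose that $f$ is within $A$ of a constant on the complex disc with center $\mu$ and radius $\varrho$, where $\varrho^2\ge2\ell\mu/L$. Then the unbiased estimator of $f(\mu)$ based on $X$ has variance at most $2A^2\mu/(L\varrho^2)\le A^2$.*

*Proof.* By the Charlier expansion, the variance is $\sum_{j\ge1}(\mu/L)^jf^{(j)}(\mu)^2/j!$. Cauchy's estimate bounds it by $A^2\sum_{j=1}^{\ell}j!\,(\mu/(L\varrho^2))^j$. Now use $j!\le\ell^{j-1}$. ∎

### 2.2 The tester

Fix an integer $L$ with $\ell^{12}\le L\le n$. When the data come from $p$, a *batch* consists of $L$ independent vectors with law $\mathrm{Poi}(2np)$. Let $z$ be the average of a first batch. A vector $\lambda\in2n\Delta_k$ is *localized* if $|\sqrt{\lambda_i}-\sqrt{z_i}|\le\sqrt{\ell/L}$ for all $i$. The tester rejects if no such vector exists.

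Let $B_0=\{i:z_i<1/\ell\}$. Divide $[1/\ell,\infty)$ into consecutive intervals $[b,b+w)$ with $w=\min(b,\sqrt b)/\ell^3$. A *bucket* is a nonempty set $B=\{i:z_i\in[b,b+w)\}$. We attach to it the numbers $b$, $w$, $K=|B|$ and $v=\sqrt{b\ell/L}$. Every localized $\lambda$ satisfies
$$|\lambda_i-z_i|\le3\sqrt{z_i\ell/L}\le5v\le5w/\ell^2,\qquad i\in B.\tag{4}$$
In particular, at most $4n\ell$ symbols lie outside $B_0$. At most $\ell^4$ buckets have $b<1$. We group the other buckets into at most $C\ell^2$ *classes* according to the pair $(\lfloor\log_2b\rfloor,\lfloor\log_2K\rfloor)$.

Given $z$, the tester forms a list of at most $n^2$ statistics of a batch. For each statistic $T$ it computes the median $\hat T$ over $8\ell+1$ new batches. A localized $\lambda$ is *consistent* if
$$|\hat T-\mathbb E_\lambda T|\le2\sqrt{\mathrm{Var}_\lambda T}\quad\text{for every $T$ in the list}.$$
The tester accepts if and only if some vector of $2n\mathcal P$ is consistent. It can be run on $CnL\ell$ observations, except with probability $o(1)$.

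By (3), Chebyshev's inequality and Hoeffding's inequality, the true vector $2np$ is consistent with probability $1-o(1)$. In view of (1), the tester is $n$-competitive as soon as the following deterministic statement holds.

> $(\star)$ If $\lambda$ and $\lambda'$ are consistent and $\lambda'\in2n\mathcal P$, then some $g\in2n\mathcal P$ satisfies $\mathrm{TV}(\mathrm{Prof}(\lambda),\mathrm{Prof}(g))=o(1)$.

For consistent $\lambda,\lambda'$, the two means of a listed statistic differ by at most twice the sum of its two standard deviations. Both of our testers list statistics of the following three kinds.

*Rare symbols.* For $1\le y\le\ell$, we list the number of symbols of $B_0$ with count $y$, averaged over the batch. If $F_y(\lambda)$ is its mean, its variance is at most $F_y(\lambda)/L$. Hence
$$\big|\sqrt{F_y(\lambda)}-\sqrt{F_y(\lambda')}\big|\le2/\sqrt L.\tag{5}$$

*Bucket moments.* For every bucket and $1\le j\le\ell$, we list the unbiased estimator of
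$$M_j^B(\lambda)=\sum_{i\in B}\Big(\frac{\lambda_i-b}{3w}\Big)^j.$$
Put $d_B(\lambda,\lambda')=\max_{j\le\ell}|M_j^B(\lambda)-M_j^B(\lambda')|$. Lemma 2.1 with $\varrho=w$ and $A=1$ gives
$$d_B(\lambda,\lambda')^2/K\le C\ell^7/L.\tag{6}$$

*Masses.* For certain sets $U$ specified later, we list the total count of $U$, averaged over the batch. This gives
$$\big|\sqrt{\lambda(U)}-\sqrt{\lambda'(U)}\big|\le2/\sqrt L.\tag{7}$$

## 3 Comparison of Profiles

In this section we show that the differences $d_B$ control the distance between profiles, and that they add in squares over buckets. For $u\in\mathbb C^K$ let $m_j(u)=K^{-1}\sum_iu_i^j$, $1\le j\le K$. By Newton's identities, every $m\in\mathbb C^K$ equals $m(u)$ for exactly one multiset $u$. Write $\|m\|=\max_j5^j|m_j|$.

**Lemma 3.1.** *If $\|m(u)\|\le1$, then $|u_i|<1$ for all $i$.*

*Proof.* The polynomial $Q(t)=\prod_i(1-u_it)$ is the Taylor polynomial of degree $K$ of $E(t)=\exp(-K\sum_{j\le K}m_jt^j/j)$. We have $|E|\le2^K$ on $|t|=5/2$, so the coefficient of $t^d$ in $E$ has modulus at most $2^K(2/5)^d$. For $|t|\le1$ it follows that
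$$|E(t)-Q(t)|\le\tfrac23(4/5)^K<(4/5)^K\le|E(t)|.$$
Thus $Q$ has no zero in the closed unit disc. ∎

**Lemma 3.2.** *Let $B$ be a bucket, and let $\lambda_i,h_i\in[b-3w,b+3w]$ for $i\in B$. Condition each count in $B$ to lie in $\mathcal Y=\{y:|\sqrt y-\sqrt b|\le2\sqrt\ell\}$. Then the Kullback–Leibler divergence between the profiles of $B$ under $\lambda$ and under $h$ is at most $2d_B(\lambda,h)^2/K+2Ke^{-2\ell}$.*

*Proof.* We use the following theorem of Barvinok (2017): a complex square matrix whose entries are all within $1/2$ of $1$ has nonzero permanent.

The likelihood ratio of the Poisson mean $b+\ell wt$ to the mean $b$ is
$$a(t,y)=e^{-\ell wt}(1+\ell wt/b)^y.$$
For complex $|t|\le1$ and $y\in\mathcal Y$,
$$|\log a(t,y)|\le\ell w|y-b|/b+y(\ell w/b)^2\le C/\ell,$$
so $|a(t,y)-1|\le1/4$. For $y\in\mathcal Y^K$ and $u$ in the unit polydisc, let $Z(u,y)$ be the permanent of the matrix $(a(u_i,y_j))_{i,j}$.

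Expand along column $j$ to get $Z(u,y)=\sum_ia(u_i,y_j)A_i$. By Barvinok's theorem, $\sum_i(1+\zeta_i)A_i\ne0$ whenever all $|\zeta_i|\le1/2$. This forces $|\sum_iA_i|>\frac12\sum_i|A_i|$, and therefore
$$\Big|Z(u,y)\Big/\sum_iA_i-1\Big|\le1/2.$$
Let $\tilde y\in\mathcal Y^K$ differ from $y$ only in coordinate $j$. The $A_i$ do not change, so the principal logarithm $\Phi=\log(Z(u,y)/Z(u,\tilde y))$ has modulus at most $2$.

The exponential factors cancel in this ratio, leaving a ratio of symmetric polynomials in $u$, that is, of polynomials in $m(u)$. By Lemma 3.1, $\Phi$ is a holomorphic function of $m$ on $\|m\|<1$, bounded by $2$. Cauchy's estimate along a segment gives
$$|\Phi(m)-\Phi(m')|\le4\|m-m'\|\qquad\text{if }\|m\|,\|m'\|\le1/2.$$

Take $u_i=(\lambda_i-b)/(\ell w)$ and $u_i'=(h_i-b)/(\ell w)$, which have modulus at most $3/\ell$. Their moment vectors $m,m'$ have norm at most $15/\ell$. Considering $j\le\ell$ and $j>\ell$ separately,
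$$\|m-m'\|\le\kappa:=\max\{d_B(\lambda,h)/K,\ e^{-\ell}\}.$$

The log-likelihood ratio of the two conditioned profiles is $\Lambda(y)=\log(Z(u',y)/Z(u,y))+\text{const}$. We have shown that changing one coordinate of $y$ changes $\Lambda$ by at most $4\kappa$. The conditioned counts are independent, so the exponential form of the bounded differences inequality (McDiarmid, 1989) gives
$$1=\mathbb E_\lambda e^{\Lambda}\le\exp(\mathbb E_\lambda\Lambda+2K\kappa^2).$$
The divergence equals $-\mathbb E_\lambda\Lambda$, which is thus at most $2K\kappa^2$. ∎

**Proposition 3.1.** *Let $\lambda,\lambda'$ be consistent. Let $h$ agree with $\lambda'$ on $B_0$ and satisfy $|h_i-b|\le3w$ on every bucket. If $\sum_Bd_B(\lambda,h)^2/|B|=o(1)$, then $\mathrm{TV}(\mathrm{Prof}(\lambda),\mathrm{Prof}(h))=o(1)$.*

*Proof.* The full profile is a function of the profiles of $B_0$ and of the buckets, and these are independent. By (3), the conditioning in Lemma 3.2 costs $O(n\ell e^{-\ell})$ in total variation over all buckets. Additivity of the divergence and Pinsker's inequality then show that the buckets jointly contribute $o(1)$.

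On $B_0$ all means are at most $2/\ell$, and some count exceeds $\ell$ with probability at most $2n/\ell!$. We apply a theorem of Roos (1999). Suppose that independent items fall in category $y$ with probabilities $\rho_{iy}$, and otherwise in no category. Then the vector of category counts is within total variation $C\sum_y(\sum_i\rho_{iy}^2/\sum_i\rho_{iy})$ of independent Poisson variables with the same means. For the categories $y=1,\dots,\ell$, this bound is at most $C\sum_y(2/\ell)^y=o(1)$. By (2) and (5), the two Poisson approximations are within $2\sqrt{\ell/L}=o(1)$ of each other. ∎

## 4 High Entropy

We can now answer the first question. The idea is that a small tilt of the frequent symbols gains more entropy than the tester's uncertainty about it.

**Theorem 4.1.** *For every $k$ and every threshold $h_0$, the property $\mathcal P=\{r\in\Delta_k:-\sum_ir_i\ln r_i\ge h_0\}$ satisfies $N_{\mathcal P}(n)\le Cn\ln^{13}n$.*

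*Proof.* Take $L=\ell^{12}$. Let $U$ be the union of the buckets whose class has at least four members. Given $\lambda,\lambda'$ as in $(\star)$, let $h$ equal $\lambda$ on $U$ and $\lambda'$ elsewhere. At most $C\ell^4$ buckets lie outside $U$, so (6) and Proposition 3.1 give $\mathrm{TV}(\mathrm{Prof}(\lambda),\mathrm{Prof}(h))=o(1)$. If $U$ is empty, take $g=h$.

Otherwise, with all sums running over $U$, define
$$\alpha=\frac{\sum z_i\ln z_i}{z(U)},\qquad u_i=\ln z_i-\alpha,\qquad V=\sum z_iu_i^2.$$
Outside at most three buckets we have $|z_i-e^\alpha|\ge w/2$, and hence $z_iu_i^2\ge c\ell^{-6}$. Each exceptional bucket shares its class with a non-exceptional one of at least half its size. Therefore
$$V\ge c\ell^{-6}|U|.\tag{8}$$

Let $f(x)=x\ln x-(1+\alpha)x$ and $F(\lambda)=\sum f(\lambda_i)$. Let $f_i$ be the Taylor polynomial of degree $\ell$ of $f$ at $z_i$. We add to the list the mass of $U$ and the unbiased estimator of $\sum f_i(\lambda_i)$. For localized vectors, this last sum is within $Cne^{-\ell}$ of $F(\lambda)$.

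For complex $|x-z_i|\le z_i$ we have $|f_i(x)-f(z_i)|\le|u_i||x-z_i|+|x-z_i|^2/z_i$. Lemma 2.1 with $\varrho=2\sqrt{z_i\ell/L}$ therefore bounds the variance of the estimator by $C(V\ell/L+|U|\ell^2/L^2)$. By (8),
$$|F(\lambda)-F(\lambda')|\le C\sqrt{V\ell/L}.\tag{9}$$

Put $\eta=\ell^{-4}$. Let $g=\lambda'$ outside $U$, and on $U$ let $g_i=\lambda_i+e_i$, where
$$e_i=\frac{\lambda'(U)-\lambda(U)}{z(U)}\,z_i-\frac{\eta}{\sqrt V}\,z_iu_i.$$
Since $\sum z_iu_i=0$, we have $g(U)=\lambda'(U)$ and $\sum u_ie_i=-\eta\sqrt V$. By (7),
$$\sum e_i^2/z_i\le C/L+\eta^2\le2\eta^2.$$
As $z_i\ge1$, it follows that $g_i\ge z_i/2$ on $U$ and $H^2(g,h)=o(1)$.

Finally, $f'(\lambda_i)=u_i+\ln(\lambda_i/z_i)$ and $f''(x)=1/x$. Taylor's formula, the Cauchy–Schwarz inequality, (4) and (8) give
$$F(g)-F(\lambda)\le-\eta\sqrt V+C\eta\sqrt{|U|\ell/L}+C\eta^2\le-\eta\sqrt V/2.$$
By (9), $F(g)\le F(\lambda')$. The two vectors agree outside $U$ and have the same mass on $U$. Hence $g/(2n)$ is a distribution whose entropy is at least that of $\lambda'/(2n)$, and $g\in2n\mathcal P$. With (2), this proves $(\star)$. ∎

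## 5 Convex Symmetric Properties

### 5.1 Majorization

Let $\mathrm{top}_j(\lambda)$ and $\mathrm{bot}_j(\lambda)$ be the sums of the $j$ largest and the $j$ smallest coordinates of $\lambda$. By a theorem of Rado (1952), the convex hull of the permutations of $\lambda'$ is
$$\Pi(\lambda')=\{g: g(S)\le\mathrm{top}_{|S|}(\lambda')\text{ for all }S,\text{ with equality for }|S|=k\}.$$
Under $(H_S)$ and $(H_C)$, $\lambda'\in2n\mathcal P$ implies $\Pi(\lambda')\subseteq2n\mathcal P$.

Our first lemma repairs small violations of these constraints. It combines the optimality condition of Fujishige (1980) with an integration over likelihood-ratio thresholds, as in Pensia et al. (2023).

**Lemma 5.1.** *Let $h,\lambda'\ge0$ have total masses at most $M$, and let $0<\varepsilon^2\le M$. Suppose that, for all $j$,*
$$\sqrt{\mathrm{top}_j(h)}\le\sqrt{\mathrm{top}_j(\lambda')}+\varepsilon,\qquad\sqrt{\mathrm{bot}_j(\lambda')}\le\sqrt{\mathrm{bot}_j(h)}+\varepsilon.$$
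*Then some $g\in\Pi(\lambda')$ satisfies $H^2(g,h)\le2\varepsilon^2(1+\ln(M/\varepsilon^2))$.*

*Proof.* By approximation we may assume $h>0$. Let $g$ minimize $\sum_ig_i^2/h_i$ over $\Pi(\lambda')$. Call $S$ tight if $g(S)=\mathrm{top}_{|S|}(\lambda')$. The right-hand side is submodular in $S$, so tight sets are closed under unions and intersections.

If $g_i/h_i<g_j/h_j$, moving mass from $j$ to $i$ lowers the objective, so some tight set contains $i$ and not $j$. Hence every lower level set of $g/h$ is tight. Taking complements, every upper level set $S$ has $g(S)=\mathrm{bot}_{|S|}(\lambda')$.

For $s\in(0,1)$, let $S=\{i:\sqrt{g_i}\le(1-s)\sqrt{h_i}\}$. The first hypothesis gives $\sqrt{h(S)}\le\sqrt{g(S)}+\varepsilon$, so $h(S)\le\varepsilon^2/s^2$. Thus
$$\sum_{g_i<h_i}(\sqrt{h_i}-\sqrt{g_i})^2\le\int_0^12s\min(M,\varepsilon^2/s^2)\,ds=\varepsilon^2\big(1+\ln(M/\varepsilon^2)\big).$$
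The coordinates with $g_i>h_i$ are handled in the same way, using the second hypothesis and the sets $\{i:\sqrt{h_i}\le(1-s)\sqrt{g_i}\}$. ∎

The second lemma measures how large a violation is needed to correct low-order moments. For a probability measure $\nu$, write $\Psi_\nu(t)=\int(\xi-t)_+\,d\nu(\xi)$.

**Lemma 5.2.** *There are absolute constants $R,c_1,C_1$ with the following property. Let $\mu,\pi$ be centered probability measures on $[-1,1]$ whose moments of order at most $40$ differ by at most $\delta$. Let $\mathcal N_\mu(\sigma)$ be the set of centered probability measures $\nu$ on $[-R,R]$ with $\Psi_\nu\le\Psi_\mu+\sigma$. For $\varphi(\xi)=\sum_{j\le40}\varphi_j\xi^j$, put*
$$T_d=\sum_{j\ge d}|\varphi_j|,\qquad e(\sigma)=\min_{\nu\in\mathcal N_\mu(\sigma)}\int\varphi\,d(\pi-\nu).$$
*Then $\pi\in\mathcal N_\mu(1)$, and*

1. *$e(2\delta)\le0$ if $T_4\le c_1T_2$;*
2. *$e(2\delta)\le C_1\delta T_4$;*
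3. *$e(2\delta+C_1\delta^{1/4})\le C_1\delta T_5$.*

The proof is in Appendix A.

### 5.2 Upper bound

**Proposition 5.1.** *If $(H_S)$ and $(H_C)$ hold, then $N_{\mathcal P}(n)\le Cn^{59/56}\ln^{13}n$.*

*Proof.* Let $G=n^{3/56}$ and $L=\lceil G\ell^{12}\rceil$. Given $\lambda,\lambda'$ as in $(\star)$, we construct a vector $h$ whose bucket moments are close to those of $\lambda$, and which nearly belongs to $\Pi(\lambda')$.

*Step 1: the statistics.* Order each class by $b$. The *rank* $J$ of a bucket is its position in its class counted from the nearer end, starting at $1$. A bucket is *active* if $b\ge1$ and $J\ge3$.

Divide the interval of each active bucket into equal pieces of length between $v$ and $2v$. The nonempty sets of symbols whose $z_i$ lie in one piece are called *cells*. If the cell $I$ has left endpoint $a_I$, then localized vectors satisfy $|\lambda_i-a_I|\le7v$ on $I$. The *range* of $I$ is the closed interval with center $a_I$ and radius $(7+14R)v$.

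Let $U_t^+$ be the union of the cells whose range lies strictly above $t$, and define $U_t^-$ likewise for ranges strictly below $t$. We list the masses of these sets, of which there are $O(n)$. We also list the unbiased estimators of $\sum_{i\in I}((\lambda_i-a_I)/v)^j$ for all cells and all $j\le40$. Their variances are at most $C|I|$, by Lemma 2.1 with $\varrho=2v$.

Let $\bar\lambda_I$ and $\bar\lambda'_I$ be the averages over $I$. Let $\pi_I$ and $\mu_I$ be the empirical laws of $(\lambda_i-\bar\lambda_I)/(14v)$ and $(\lambda'_i-\bar\lambda'_I)/(14v)$, $i\in I$. Both are centered laws on $[-1,1]$. Central moments are polynomials in the raw moments, which are bounded here. Hence the moments of $\pi_I$ and $\mu_I$ up to order $40$ differ by at most $\delta_I=C|I|^{-1/2}$. Also $|\lambda(I)-\lambda'(I)|\le Cv\sqrt{|I|}$.

*Step 2: the allowed violations.* Each cell receives a number $\sigma_I$ according to the type of its bucket.

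| Type | Condition | $\sigma_I$ |
|---|---|---|
| 1 | $K\le JG$ | $1$ |
| 2 | $K>JG$ and $J\le G^4$ | $2\delta_I$ |
| 3 | $K>JG$ and $J>G^4$ | $2\delta_I+C_1\delta_I^{1/4}$ |

The class of a bucket of rank $J$ has at least $J$ members, each of mass at least $cKb$, so $JKb\le Cn$. The spacing of the buckets gives $J\le C\ell^3\sqrt b$. Together,
$$KJ^3\le C\ell^6n=C\ell^6G^{56/3}.$$
For type 3 this has two consequences. From $K>JG$ we get $J^4\le C\ell^6G^{53/3}$, so $J\le G^5$. From $J>G^4$ we get $K\le C\ell^6G^{20/3}$, so $K^{3/4}\le\ell^5JG$.

For the three types, $|I|\sigma_I$ is at most $K$, $CK^{1/2}$ and $CK^{7/8}$, respectively. In every case,
$$|\lambda(I)-\lambda'(I)|+14v|I|\sigma_I\le Cv\sqrt{\ell^5KJG}\le C\ell^{-3}\sqrt{JKb}.\tag{10}$$

*Step 3: matching the moments.* Set $h=\lambda'$ outside the active buckets. On buckets of type 1, set $h=\lambda$ and $\nu_I=\pi_I$.

Now fix a bucket $B$ of type 2 or 3, and put $d=4$ or $d=5$, respectively. Let $x_I=(\bar\lambda_I-b)/(3w)$ and $\gamma=14v/(3w)$. Then $|x_I|<2/5$ and $G\gamma^2\le C\ell^{-5}$. For a tuple $\nu=(\nu_I)$ with $\nu_I\in\mathcal N_{\mu_I}(\sigma_I)$, define
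$$M_j(\nu)=\sum_{I\subseteq B}|I|\int(x_I+\gamma\xi)^j\,d\nu_I(\xi),\qquad 1\le j\le\ell.$$
These vectors form a compact convex set. By the minimax theorem,
$$\min_\nu\max_{j}|M_j^B(\lambda)-M_j(\nu)|=\max_P\sum_{I\subseteq B}|I|\min_{\nu_I}\int P(x_I+\gamma\xi)\,d(\pi_I-\nu_I),\tag{11}$$
where $P(x)=\sum_{j=1}^{\ell}\beta_jx^j$ ranges over polynomials with $\sum_j|\beta_j|\le1$.

Fix $P$ and write $P(x_I+\gamma\xi)=\sum_j\varphi_j\xi^j$. Cauchy's estimate gives $|\varphi_j|\le(2\gamma)^j$. Truncating at degree $40$ changes the sum in (11) by at most $CK\gamma^{41}\le C$.

We claim that $T_4\le c_1T_2$ for all but $C\ell^2$ cells. This is clear if $P''\equiv0$. Otherwise, suppose that $x_I$ is at distance at least $A\ell\gamma$ from every complex root of $P''$. Then
$$P''(x_I+\gamma\xi)=P''(x_I)\prod_s(1+\epsilon_s\xi),$$
with at most $\ell$ factors and $|\epsilon_s|\le1/(A\ell)$. Comparing coefficients gives $T_3\le(e^{1/A}-1)|\varphi_2|$, which is at most $c_1T_2$ for a large constant $A$. Each root is within $A\ell\gamma$ of at most $C\ell$ of the points $x_I$, and the claim follows.

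Apply part 1 of Lemma 5.2 to the cells with $T_4\le c_1T_2$. Apply part 2 or part 3 to the others, according to the type. Then (11) is at most $C(\ell^2\sqrt K\gamma^d+1)$. Fix a minimizing tuple $\nu$.

To turn $\nu_I$ into a vector, split $[0,1]$ into $|I|$ equal intervals indexed by $i\in I$. Let $\xi_i$ be the average of the quantile function of $\nu_I$ on interval $i$, and set $h_i=\bar\lambda_I+14v\xi_i$. These values lie in the range of $I$, and $h(I)=\lambda(I)$.

The oscillations of the quantile function on the intervals sum to at most $2R$. Also $|(x^j)''|\le C$ for $|x|\le1/2$, uniformly in $j$. By a second-order Taylor expansion, the averaging changes $M_j$ by at most $C\gamma^2$ per cell. There are at most $C/\gamma$ cells in $B$. Since $K>JG$, we obtain
$$d_B(\lambda,h)^2/K\le C\ell^4\gamma^{2d}+C/(JG).$$

Each class has at most two buckets of a given rank, and $J\le G^d$ for both types. Using (6) for the at most $C\ell^4$ inactive buckets,
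$$\sum_B\frac{d_B(\lambda,h)^2}{|B|}\le C\ell^6\big((G\gamma^2)^4+(G\gamma^2)^5\big)+\frac{C\ell^3}{G}+\frac{C\ell^{11}}{L}=o(1).$$
Proposition 3.1 gives $\mathrm{TV}(\mathrm{Prof}(\lambda),\mathrm{Prof}(h))=o(1)$.

*Step 4: returning to the property.* The integral of the quantile function of a law $\nu$ over $[1-s,1]$ equals $\min_t\{st+\Psi_\nu(t)\}$. The laws $\nu_I$ and $\mu_I$ are centered, and $\Psi_{\nu_I}\le\Psi_{\mu_I}+\sigma_I$. By (10), the restrictions of $h$ and $\lambda'$ to a cell therefore satisfy, for all $j$,
$$\max\big\{\mathrm{top}_j(h_I)-\mathrm{top}_j(\lambda'_I),\ \mathrm{bot}_j(\lambda'_I)-\mathrm{bot}_j(h_I)\big\}\le C\ell^{-3}\sqrt{JKb}.\tag{12}$$

Let $S$ index the $j$ largest coordinates of $h$, and let $t=\min_{i\in S}h_i$. Then $S$ contains $U_t^+$ and misses $U_t^-$. The remaining cells have $t$ in their range. We call them boundary cells, and there are at most $C$ of them.

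On every bucket, the values of $h$ lie within $o(w)$ of $[b,b+w]$. Hence, if a boundary cell lies in a bucket of rank $J$, at least $J-2\ge J/3$ buckets of the same class lie entirely in $S$. For that bucket, $h(S)\ge cJKb$.

Form $S'$ from $S$ by replacing, in each boundary cell $I$, the set $S\cap I$ with the indices of the $|S\cap I|$ largest coordinates of $\lambda'_I$. By (12) and (7),
$$h(S)-\lambda'(S')\le\lambda(U_t^+)-\lambda'(U_t^+)+C\ell^{-3}\sqrt{h(S)}\le C\ell^{-3}\big(\sqrt{h(S)}+\sqrt{\lambda'(S')}\big).$$
Thus $\sqrt{\mathrm{top}_j(h)}\le\sqrt{\mathrm{top}_j(\lambda')}+1/\ell$. The same argument, with the smallest coordinates and $U_t^-$, gives $\sqrt{\mathrm{bot}_j(\lambda')}\le\sqrt{\mathrm{bot}_j(h)}+1/\ell$.

Lemma 5.1 with $M=4n$ and $\varepsilon=1/\ell$ provides $g\in\Pi(\lambda')\subseteq2n\mathcal P$ with $H^2(g,h)\le C/\ell$. With (2), this proves $(\star)$. ∎

### 5.3 Lower bound

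The hard property bounds the mean absolute deviation within each of many clusters of symbols. A violation first shows in the fourth moment of a cluster. The oracle knows which clusters to examine, while a competitive test does not.

**Proposition 5.2.** *For every sufficiently large $n$, there are $k\le n$ and a polytope $\mathcal P\subseteq\Delta_k$ satisfying $(H_S)$ and $(H_C)$ with $N_{\mathcal P}(n)>n^{59/56}/\ln^4n$.*

*Proof.* In this proof, a distribution $r$ is represented by $\lambda=nr/4$. Set
$$J=\Big\lfloor\Big(\frac{n}{16\ell^9}\Big)^{3/14}\Big\rfloor,\quad K=2\lceil\ell^7J^{5/3}\rceil,\quad k=JK,\quad b=\frac{n}{4k},\quad\alpha=\frac{\sqrt{b\ell}}{J^{1/3}}.$$
Then $b\ge\ell^2J^2$. For $1\le t\le J$, let $b_t=b+b(t-\frac{J+1}{2})/J$. These points lie in $[b/2,3b/2]$, have average $b$, and are at least $\ell\sqrt b$ apart. Define $\mathcal P$ by the convex symmetric constraints
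$$\sum_{i=1}^k|\lambda_i-b_t|\le K\sum_{s=1}^J|b_s-b_t|+K\alpha\Big(1-\frac1{4\ell^2}\Big),\qquad1\le t\le J.\tag{13}$$

*Step 1: two priors.* Let $\mu_0$ be uniform on $\{-1,1\}$. Let $\mu_1$ give mass $3/4$ to $0$ and $1/8$ to each of $\pm2$. Their first three moments agree. The law $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ has mean absolute value $1-\theta/2$.

Let $\theta=\sin^2(\omega/2)$. Under the null prior, $\omega$ is uniform on the odd multiples of $\pi/\ell$ in $[0,2\pi)$. Under the alternative prior, it is uniform on the even multiples. Both averages integrate trigonometric polynomials of degree less than $\ell$ exactly, so the moments of $\theta$ of order less than $\ell$ agree. Under the null, $\theta\ge\ell^{-2}$. Under the alternative, $\theta=0$ with probability $1/\ell$.

Split the symbols into $J$ clusters of $K/2$ pairs. For each cluster $t$, draw $\theta_t$ independently from the prior. For each of its pairs, draw $\xi\sim\mu_{\theta_t}$ independently and assign the values $b_t+\alpha\xi$ and $b_t-\alpha\xi$. The total is exactly $n/4$.

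For such a vector, the left side of (13) equals $K\sum_s|b_s-b_t|$ plus $K\alpha$ times the average of $|\xi|$ in cluster $t$. By Hoeffding's inequality, a null draw belongs to $\mathcal P$ with probability $1-o(1)$. For an alternative draw, the set $\mathcal T=\{t:\theta_t=0\}$ has size at least $J/(2\ell)$ with probability $1-o(1)$.

*Step 2: the oracle.* Fix an alternative draw $p$ with $|\mathcal T|\ge J/(2\ell)$. We show that $\mathrm{opt}_{\mathcal P}(p)\le n$. Except with probability $o(1)$, $n$ observations provide two independent vectors $Y,X\sim\mathrm{Poi}(\lambda)$, where $\lambda$ represents the unknown distribution.

Form the disjoint sets $S_t=\{i:|Y_i-b_t|\le5\sqrt{b\ell}\}$. If some $S_t$ does not have size $K$, accept. Otherwise these sets partition the alphabet. Put $\xi_i=(\lambda_i-b_t)/\alpha$ for $i\in S_t$, and
$$W=\sum_{t\in\mathcal T}\Big[\sum_{s\ne t}\mathrm{sgn}(s-t)\sum_{i\in S_s}\xi_i+\sum_{i\in S_t}\frac{3\xi_i^2-\xi_i^4}{2}\Big].$$
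Reject if the unbiased estimator of $W$ based on $X$ exceeds $K|\mathcal T|(1-1/(8\ell^2))$.

We have $(3\xi^2-\xi^4)/2\le|\xi|$, because $x^4-3x^2+2x=x(x-1)^2(x+2)\ge0$ for $x\ge0$. For $i\in S_s$ with $s\ne t$, we also have
$$|\lambda_i-b_t|\ge|b_s-b_t|+\alpha\,\mathrm{sgn}(s-t)\,\xi_i.$$
Hence (13) gives $W\le K|\mathcal T|(1-1/(4\ell^2))$ for every member of $\mathcal P$, whatever the partition.

By (3), with probability $1-o(1)$ we have $|\sqrt{Y_i}-\sqrt{\lambda_i}|\le\sqrt\ell$ for all $i$. Condition on such a $Y$. For a relabeling of $p$, the $S_t$ are then the true clusters and $W=K|\mathcal T|$. For any distribution that reaches the second stage, $|\xi_i|\le CJ^{1/3}$ for all $i$.

Each symbol contributes to $W$ a linear term with coefficient at most $J$, and possibly the quartic term. Lemma 2.1 therefore applies with $L=1$, $\varrho=2\sqrt{b\ell}$ and $A=CJ^{4/3}$. The estimator has variance at most
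$$CkJ^{8/3}\le Ck^2/\ell^7.$$
In both cases its mean lies on the correct side of the threshold, by at least $k/(16\ell^3)$. By Chebyshev's inequality, the error probability is $o(1)$.

*Step 3: indistinguishability.* Let $N\le n^{59/56}/\ln^4n$. Give the test a Poisson sample of mean size $2n^{59/56}/\ln^4n$, which contains at least $N$ observations with probability $1-o(1)$. The counts have law $\mathrm{Poi}(L\lambda)$ with $L=8n^{3/56}/\ln^4n$.

Fix a cluster $t$. Let $P_\xi$ be the law of the two counts of a pair, and let $Q_\theta=\int P_\xi\,d\mu_\theta(\xi)$. A direct computation gives
$$\sum_y\frac{P_\xi(y)P_{\xi'}(y)}{P_0(y)}=e^{\tau\xi\xi'},\qquad\tau=\frac{2L\alpha^2}{b_t}\le4L\ell J^{-2/3}.$$
Our parameters satisfy $K\tau^4\le C\ell^{11}L^4/J=o(1)$.

Let $f=Q_0/Q_1-1$. Since $Q_1\ge\frac34P_0$ and three moments agree,
$$\|f\|^2_{L^2(Q_1)}\le\frac43\sum_{d\ge4}\frac{\tau^d}{d!}\Big(\int\xi^d\,d(\mu_0-\mu_1)\Big)^2\le C\tau^4\le\frac1K.$$
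Given $\theta$, the density of the cluster with respect to $Q_1^{\otimes K/2}$ is
$$\prod_{j=1}^{K/2}\big(1+(1-\theta)f(y_j)\big)=\sum_d(1-\theta)^dE_d,$$
where $E_d$ is the elementary symmetric polynomial of degree $d$ in the $f(y_j)$. The $E_d$ are orthogonal, and $\|E_d\|^2=\binom{K/2}{d}\|f\|^{2d}\le1/d!$.

The terms with $d<\ell$ have the same average under the two priors. The two laws of the cluster are therefore within total variation $\sqrt{2/\ell!}$. Over all $J$ independent clusters, the distance is at most $J\sqrt{2/\ell!}=o(1)$. By Steps 1 and 2, an $n$-competitive test with $N$ observations would make it at least $4/5-o(1)$, a contradiction. ∎

We can now state the answer to the second question.

**Theorem 5.1.** *For all sufficiently large $n$,*
$$\frac{n^{59/56}}{\ln^4n}\le\sup_{k,\mathcal P}N_{\mathcal P}(n)\le Cn^{59/56}\ln^{13}n,$$
*where the supremum is over all $k$ and all $\mathcal P\subseteq\Delta_k$ satisfying $(H_S)$ and $(H_C)$.*

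*Proof.* The two inequalities are Propositions 5.2 and 5.1. ∎

**Remark 5.1.** Since $k\le n$ in Proposition 5.2, allowing factors polylogarithmic in the alphabet size does not restore instance optimality. The conclusions also hold if the oracle may use a different test for each $r\in\mathcal P$, as long as that test handles all relabelings of $r$ and $p$. Indeed, the upper bounds use only (1), while the oracle in the lower bound is a single test valid for all of $\mathcal P$.

## 6 Conclusion

High entropy, like uniformity, can be tested with a polylogarithmic loss relative to an oracle that knows the alternative up to relabeling. Convexity and symmetry alone do not guarantee this, and the worst-case loss under these assumptions is $n^{3/56}$ up to logarithms. The same mechanism drives both bounds. Majorization absorbs errors in the first three local moments, but it can fail to absorb an error in the fourth. Two questions remain: whether the testers can be made computationally efficient, and which convex symmetric properties have a polylogarithmic loss.

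## Appendix A: Proof of Lemma 5.2

Every centered law $\nu$ satisfies $(-t)_+\le\Psi_\nu(t)\le(-t)_++\int\xi_+\,d\nu$. Hence the point mass at $0$ belongs to $\mathcal N_\mu(0)$, and $\pi\in\mathcal N_\mu(1)$. All claims follow by taking $\nu=\pi$ if $\delta\ge1/2$, so assume $\delta<1/2$.

The affine part of $\varphi$ plays no role, and the case $T_2=0$ is trivial. We thus assume $\varphi_0=\varphi_1=0$ and $T_2=1$. Then
$$\int\varphi\,d\pi\le\int\varphi\,d\mu+\delta.\tag{14}$$
Write $x^+$ and $x^-$ for positive and negative parts. The constants $c_1$, $R\ge10$ and $c_2\le c_1/2$ are chosen below, in this order.

*Case A: $\varphi_4^-+T_5\le c_1$.* We show that $e(2\delta)\le0$. If $\varphi$ is concave on $[-1,1]$, take the point mass at $0$ and use Jensen's inequality. Otherwise $\varphi''$ is positive somewhere on $[-1,1]$, so
$$\varphi_2^-\le3|\varphi_3|+6\varphi_4^++CT_5.$$
Let $\nu^*$ be the centered law on $\{10,-1/5\}$, reflected if $\varphi_3<0$. Its second, third and fourth moments are $2$, $\pm19.6$ and $196.08$. Hence
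$$\int\varphi\,d(\nu^*-\mu)\ge|\varphi_2|-3\varphi_2^-+18|\varphi_3|+195\varphi_4^+-C(\varphi_4^-+T_5)\ge1-C(\varphi_4^-+T_5).$$
This is at least $1/2$ for small $c_1$. Since $\nu^*\in\mathcal N_\mu(1)$, the law $(1-2\delta)\mu+2\delta\nu^*$ belongs to $\mathcal N_\mu(2\delta)$. By (14), it witnesses $e(2\delta)\le0$.

*Case B: $\varphi_4\le-c_1/2$ and $T_5\le c_2$.* We show that $e(C\delta^{1/4})\le0$. For $c_2$ small in terms of $R$, on $[-R,R]$ we have
$$\varphi''''\le-6c_1,\qquad\varphi(\xi)\le1+\xi^2+|\xi|^3-c_1\xi^4/2.$$
Let $M_0$ be the maximum of the last expression over $\mathbb R$. Let $q$ be an affine function supporting, at $0$, the concave envelope of $\varphi$ on $[-R,R]$. Then $0\le q(0)\le M_0$ and $q(\pm1)\ge-1$, so the slope of $q$ has modulus at most $M_0+1$. For $R$ large in terms of $c_1$, the nonnegative function $\psi=q-\varphi$ is therefore positive at $\pm R$. Note also that $\int\varphi\,d\pi\le q(0)$.

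If $\psi(0)=0$, take the point mass at $0$. Otherwise $\psi$ vanishes at two points $s<0<s'$. They are interior, so they are double zeros. The remainder formula for Hermite interpolation gives
$$\psi(\xi)\ge\frac{c_1}{4}(\xi-s)^2(\xi-s')^2.$$
Let $\nu^*$ be the centered law on $\{s,s'\}$, so that $\int\varphi\,d\nu^*=q(0)$. Put
$$\Gamma=\int\psi\,d\mu=\int\varphi\,d(\nu^*-\mu).$$

Fix $t$, and let $\chi$ be the affine interpolant of $(\xi-t)_+$ at $s$ and $s'$. The function $\chi(\xi)-(\xi-t)_+$ is concave, is $1$-Lipschitz, and vanishes at $s$ and $s'$. It is thus at most $\min(\xi-s,s'-\xi)_+\le C\psi(\xi)^{1/4}$. Since $\Psi_{\nu^*}(t)=\chi(0)=\int\chi\,d\mu$, Jensen's inequality gives $\nu^*\in\mathcal N_\mu(C\Gamma^{1/4})$.

If $\Gamma\le\delta$, take $\nu=\nu^*$. Otherwise take $\nu=\mu+(\delta/\Gamma)(\nu^*-\mu)$. This law belongs to $\mathcal N_\mu(C\delta\Gamma^{-3/4})\subseteq\mathcal N_\mu(C\delta^{1/4})$, and $\int\varphi\,d\nu\ge\int\varphi\,d\pi$ by (14).

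Part 1 follows from Case A. If $T_4>c_1$, the choice $\nu=\mu$ gives $e(0)\le\delta\le\delta T_4/c_1$, which proves part 2. For part 3, if $T_5\le c_2$ then one of the two cases applies. Otherwise $e(0)\le\delta\le\delta T_5/c_2$. ∎
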